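\documentclass[aps,groupedaddress,floatfix]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\begin{document}

\title{Elementary derivation of the Tracy-Widom distribution for the
point-to-point free energy of the one-dimensional continuum directed polymer}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof that the free energy of the
one-dimensional directed polymer in a Gaussian $\delta$-correlated potential,
with both ends fixed at the origin, has GUE Tracy-Widom fluctuations at large
length, for every positive temperature and disorder strength. The known formula
at finite length is obtained on the way. The polymer is put on a lattice with
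inverse gamma weights. An integration by parts at each site shows that the
Laplace transform of the partition function is one component of a positive
solution of a finite linear differential system. Positivity identifies this
component as a limit of Fredholm determinants, whose continuum limit follows
from the central limit theorem. The proof uses no Bethe ansatz, symmetric
functions, RSK correspondence or steepest descent.
\end{abstract}

\maketitle

\begin{center}
{\bf \large Contents}
\medskip

\begin{tabular}{l}
{\bf I. Introduction}\\
{\bf II. Mapping to a finite linear system}\\
{\bf III. Fredholm determinant and the free energy distribution function}\\
{\bf IV. Conclusions}\\[2mm]
{\bf Appendix A: Path identities}\\
\hspace{5mm} 1. Flipping a corner\\
\hspace{5mm} 2. Exchanging two arcs\\
{\bf Appendix B: Positive solutions of the linear system}\\
{\bf Appendix C: Continuum limit}\\
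\hspace{5mm} 1. Partition function\\
\hspace{5mm} 2. Trace norm convergence
\end{tabular}
\end{center}

\section{Introduction}

Consider a string $\phi(\tau)$, $0\le\tau\le L$, with $\phi(0)=\phi(L)=0$, at
inverse temperature $\beta$. Its energy is
\begin{equation}
\int_0^L d\tau\,\Bigl\{\tfrac12[\partial_\tau\phi(\tau)]^2+V(\phi(\tau),\tau)\Bigr\},
\qquad
\E\,V(x,\tau)V(x',\tau')=u\,\delta(x-x')\,\delta(\tau-\tau'),
\end{equation}
where $V$ is a centered Gaussian field. After the divergent self-energy is
removed, the partition function is the value $Z(L,0)$ of the It\^o solution of
\begin{equation}
\partial_\tau Z=\frac1{2\beta}\,\partial_x^2Z-\beta VZ,\qquad Z(0,x)=\delta(x).
\end{equation}
Multiplying $x$ by $\beta^3u$ and $\tau$ by $\beta^5u^2$ removes both
parameters. Thus $Z(L,0)=\beta^3u\,\cZ(t)$ with $t=\beta^5u^2L$, where
$\cZ(t)$ is the usual Wiener chaos series
\begin{equation}
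\label{chaos}
\cZ(t)=\sum_{k=0}^\infty\ \int\limits_{0<\tau_1<\dots<\tau_k<t}\ \int_{\R^k}
\prod_{r=0}^{k}p_{\tau_{r+1}-\tau_r}(x_{r+1}-x_r)\,\prod_{r=1}^k\xi(d\tau_r\,dx_r).
\end{equation}
Here $\xi$ is standard space-time white noise,
$p_\tau(x)=(2\pi\tau)^{-1/2}e^{-x^2/2\tau}$, $\tau_0=x_0=x_{k+1}=0$ and
$\tau_{k+1}=t$. We normalize the fluctuation $f$ of the free energy
$F=-\beta^{-1}\ln Z(L,0)$ as Dotsenko does \cite{Dotsenko}:
\begin{equation}
\label{deff}
F=f_0L+\frac{t^{1/3}}{2\beta}\,f,\qquad
f_0=\frac{\beta^4u^2}{24}-\frac{\ln(\beta^3u)}{\beta L}.
\end{equation}
The object of this paper is the following known result.

\medskip
\noindent{\bf Theorem.} {\it Let $c=(t/2)^{1/3}$ and $\sigma(r)=1/(1+e^{-r})$.
For every $t>0$ we have $\cZ(t)>0$ almost surely, and for every real $\zeta$
\begin{equation}
\label{finite}
\E\exp\bigl[-e^{t/24-c\zeta}\cZ(t)\bigr]=\det(1-K_t)_{L^2(\zeta,\infty)},
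\qquad
K_t(x,y)=\int_\R dr\,\sigma(cr)\Ai(x+r)\Ai(y+r).
\end{equation}
For all $\beta,u>0$ and every real $x$,
\begin{equation}
\label{TW}
\lim_{L\to\infty}\PP(f>x)=F_2\bigl(-x/2^{2/3}\bigr).
\end{equation}}

\noindent Here $F_2(\zeta)=\det(1-K_{\rm Ai})_{L^2(\zeta,\infty)}$, with
$K_{\rm Ai}(x,y)=\int_0^\infty dr\,\Ai(x+r)\Ai(y+r)$, is the Tracy-Widom
distribution function of the Gaussian unitary ensemble \cite{TW}.

Dotsenko \cite{Dotsenko} and Calabrese, Le Doussal and Rosso \cite{CLR} derived
Eq.~(\ref{TW}) by summing over the spectrum of the attractive Bose gas. That
calculation is not a proof, because the moments of $\cZ(t)$ grow too fast for
their generating series to converge. Sasamoto and Spohn \cite{SS} and Amir,
Corwin and Quastel \cite{ACQ} obtained the law at finite $t$. The rigorous proof
in \cite{ACQ} combines the Bethe ansatz solution of the asymmetric exclusion
process \cite{TWasep}, its weakly asymmetric limit \cite{BG} and a steepest
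descent analysis. Later routes start from Macdonald processes \cite{BC,BCF},
from duality for $q$-deformed particle systems \cite{BCS}, or from identities
between the exclusion process and determinantal point processes \cite{BO}.

Closer to the present work are the routes through Sepp\"al\"ainen's log-gamma
polymer \cite{Sep}. Its Laplace transform was computed with the geometric RSK
correspondence and the harmonic analysis of Whittaker functions \cite{COSZ,OSZ}.
Fredholm determinants for it were analyzed by steepest descent in \cite{BCR,KQ}.
Imamura, Mucciconi and Sasamoto \cite{IMS} proved Eq.~(\ref{finite}) from a free
fermion determinant for this lattice model, which has easier asymptotics. They
reach that determinant through a generalization of RSK, the periodic Schur
measure and a limit $q\to1$.

We use the same lattice model, and solve it directly. The algebraic theory
behind each of the routes above is replaced by one identity for weighted paths,
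Eq.~(\ref{key}), which is proved by flipping a corner and by exchanging two
arcs. The resulting determinant is built from the $N$-fold convolution of a
two-sided exponential density, so no saddle point analysis is needed either.
No exact formula or limit theorem for a polymer or a particle system is assumed.
We take for granted only textbook facts: the Lindstr\"om-Gessel-Viennot lemma
\cite{LGV}, the central and local limit theorems, the isometry of multiple
Wiener integrals, and basic properties of trace class operators, of $\Ai$ and
of $F_2$.

Several ingredients come from elsewhere. Up to conventions, the linear system of
Section II is the equivariant quantum differential equation of the Grassmannian
of $N$-planes in $\mathbb C^{2N}$. Marsh and Rietsch \cite{MR} proved, by an
integration by parts based on cluster algebras, that mirror integrals of
Pl\"ucker coordinates solve this equation. Our exponent
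$\sum_v\gamma_v+e^sZ_N$ is their superpotential in the coordinates of Spacek
\cite{Spacek}. This connection suggested the present proof, although none of
those results is used. The role of positivity in singling out a solution is
familiar from the same subject \cite{GGI,Chow}, and our argument for it is the
contraction of Doeblin and Birkhoff \cite{Birkhoff}. The link between Riccati
equations and Fredholm resolvents is classical \cite{Schum}. The description of
$K_t$ as $A(1+A)^{-1}$, with $A$ a weighted heat kernel, is that of free
fermions at positive temperature \cite{Joh,DLMS}. The convergence of lattice
polymers to $\cZ(t)$ is due to Alberts, Khanin and Quastel \cite{AKQ} (see also
\cite{CSZ}), and we reprove the case needed here by their method.

Section II derives the linear system. Section III solves it and proves the
Theorem. The path identity is proved in Appendix A, the comparison of positive
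solutions in Appendix B, and two routine convergence statements in Appendix C.

\section{Mapping to a finite linear system}

Fix an integer $N\ge1$ and a real $b>1$. To the sites
$v=(v_1,v_2)\in\{1,\dots,N\}^2$ attach independent variables $\gamma_v>0$ with
density $\gamma^be^{-\gamma}/\Gamma(b+1)$. The weights $w_v=1/\gamma_v$ satisfy
\begin{equation}
\label{moments}
\E\,(bw_v)=1,\qquad {\rm Var}\,(bw_v)=\frac1{b-1}.
\end{equation}
A path $\pi:i\to j$ goes from $(i,1)$ to $(1,j)$ by horizontal steps $(-1,0)$
and vertical steps $(0,1)$. Its weight $w_\pi$ is the product of $w_v$ over its
sites, both ends included. Define the $N\times N$ matrix $Y$ and the lattice
partition function $Z_N$ by
\begin{equation}
Y_{ij}=\sum_{\pi:i\to j}w_\pi,\qquad Z_N=Y_{NN}.
\end{equation}

A {\it state} is a pair $(I,J)$ of subsets of $\{1,\dots,N\}$ of equal size.
For an $N\times N$ matrix $M$, let $\Delta(M)$ be the vector of its minors
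$\Delta_{I,J}(M)$, indexed by states. The empty state is written $\emptyset$,
and $\Delta_\emptyset=1$. We call a vector positive if all its components are
strictly positive. By the Lindstr\"om-Gessel-Viennot lemma, $\Delta_{I,J}(Y)$ is
the total weight of the families of disjoint paths $i_r\to j_r$, where
$I=\{i_1<i_2<\dots\}$ and $J=\{j_1<j_2<\dots\}$. The nested hooks through the
sites $(i_r,j_r)$ form one such family. Hence $\Delta(Y)$ is positive for any
positive weights.

We now mark the corners of a path. By convention, a path enters its first site
vertically and leaves its last site horizontally. For $v\in\pi$ put
\begin{equation}
\label{corner}
\epsilon_\pi(v)={\bf 1}\{\pi\text{ enters }v\text{ vertically}\}
-{\bf 1}\{\pi\text{ leaves }v\text{ vertically}\},
\qquad
C^v_{ij}=\sum_{\pi:i\to j,\ \pi\ni v}\epsilon_\pi(v)\,w_\pi .
\end{equation}
Let $Z_N^v$ be the contribution to $Z_N$ of the paths through $v$. Let
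$e_1,\dots,e_N$ be the coordinate vectors, and let $S$ be the shift
$Se_i=e_{i+1}$, $Se_N=0$. Appendix A proves that, for arbitrary positive weights
and real $s$,
\begin{equation}
\label{key}
\sum_v\bigl(\gamma_v-b-e^sZ_N^v\bigr)\,C^v=\cR_s(Y),
\qquad
\cR_s(M)\equiv SM+MS^\top+e_1e_1^\top-bM-e^sMe_Ne_N^\top M .
\end{equation}

The coefficient of $C^v$ is the one produced by integration by parts. Indeed,
$\partial Z_N/\partial\gamma_v=-w_vZ_N^v$, so
\begin{equation}
\label{ibp}
\int_0^\infty d\gamma_v\;w_v\bigl(\gamma_v-b-e^sZ_N^v\bigr)\,
\gamma_v^be^{-\gamma_v-e^sZ_N}
=-\int_0^\infty d\gamma_v\,\frac{\partial}{\partial\gamma_v}
\Bigl[\gamma_v^be^{-\gamma_v-e^sZ_N}\Bigr]=0 .
\end{equation}
All averages below converge absolutely and may be differentiated in $s$. To see
this, choose a path $N\to N$ through $v$. Then $w_v$ is at most $Z_N$ times the
product of the $\gamma$'s at the other sites of this path. So any polynomial in
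the weights, multiplied by $e^{-e^sZ_N}$, is bounded by a polynomial in the
$\gamma$'s, locally uniformly in $s$.

Write $\partial_X\Delta(M)=\frac{d}{dh}\Delta(M+hX)|_{h=0}$. Cutting paths at
$v$ gives
\begin{equation}
Y=Y^0+w_v\,a\,d^\top,\qquad C^v=w_v\bigl(a'd^\top-a\,d'^\top\bigr).
\end{equation}
Here $Y^0$ counts the paths that avoid $v$. The number $a_i$ is the total weight
of the pieces from $(i,1)$ to $v$, and $d_j$ is that of the pieces from $v$ to
$(1,j)$, both without the factor $w_v$. In $a'$ we keep only the pieces that
enter $v$ vertically, and in $d'$ only those that leave it vertically. None of
$Y^0,a,d,a',d'$ depends on $w_v$. Every minor of $Y^0+yz^\top$ is affine in the
vector $y$ for fixed $z$, and affine in $z$ for fixed $y$. Therefore
\begin{equation}
\label{rankone}
\partial_{C^v}\Delta(Y)=w_v\bigl[\Delta(Y^0+a'd^\top)-\Delta(Y^0+a\,d'^\top)\bigr],
\end{equation}
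and the bracket does not depend on $\gamma_v$. Multiply Eq.~(\ref{ibp}) by this
bracket, average over the other sites, and sum over $v$. By Eq.~(\ref{key}),
\begin{equation}
\label{zero}
\E\Bigl[\partial_{\cR_s(Y)}\Delta(Y)\;e^{-e^sZ_N}\Bigr]=0 .
\end{equation}

The derivative along $\cR_s$ is easily computed. Introduce the following moves
between states:
\begin{itemize}
\item[$(-)$] lower one element of $I$ or of $J$ by one, provided the new value
is at least $1$ and is not already in that set; or delete $1$ from both sets,
provided $1\in I\cap J$;
\item[$(+)$] add $N$ to both sets, provided $N\notin I\cup J$.
\end{itemize}
Let $(H_\pm)_{\alpha\alpha'}$ be $1$ if a move $(\pm)$ leads from the state
$\alpha$ to the state $\alpha'$, and $0$ otherwise. Differentiating a minor
along $SM$, $MS^\top$ and $e_1e_1^\top$ respectively lowers a row index, lowers
a column index, and takes the cofactor of the entry $(1,1)$. These three terms
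give $H_-\Delta(M)$. Next, $\partial_M\Delta_{I,J}(M)=|I|\,\Delta_{I,J}(M)$.
Finally,
\[
M_{NN}\,\Delta_{I,J}(M)-\partial_{Me_Ne_N^\top M}\,\Delta_{I,J}(M)
=\det\begin{pmatrix}M_{I,J}&M_{I,N}\\ M_{N,J}&M_{NN}\end{pmatrix}
\]
is the expansion of a bordered determinant. It vanishes if $N\in I\cup J$, and
so it gives $H_+\Delta(M)$. Thus, for every matrix $M$,
\begin{equation}
\label{algebra}
e^sM_{NN}\,\Delta(M)+\partial_{\cR_s(M)}\Delta(M)=H(s)\,\Delta(M),
\qquad H(s)=H_-+e^sH_+-b\,{\rm diag}(|I|).
\end{equation}
Take $M=Y$ and use Eq.~(\ref{zero}). The positive vector
$m(s)=\E\bigl[\Delta(Y)\,e^{-e^sZ_N}\bigr]$ then satisfies the closed system
\begin{equation}
\label{system}
-\frac{dm}{ds}=H(s)\,m .
\end{equation}
Its component $m_\emptyset(s)=\E\,e^{-e^sZ_N}$ is the Laplace transform we want.

\section{Fredholm determinant and the free energy distribution function}

We first construct explicit positive solutions of Eq.~(\ref{system}). Put
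$B=S-b/2$ and $g(y)={\bf 1}_{y>0}\,e^{yB}e_1$, so that
\begin{equation}
g_i(y)={\bf 1}_{y>0}\,\frac{y^{i-1}}{(i-1)!}\,e^{-by/2},
\end{equation}
and write $g_i^x(y)=g_i(y-x)$. Fix a real $T$. For $s\le T$ define, in
$L^2(\R)$,
\begin{equation}
G_s=\int_s^Tdx\,e^x\,|g_N^x\rangle\langle g_N^x|,\qquad
D_T(s)=\det(1+G_s),\qquad
M_{ij}(s)=\bigl\langle g_i^s,(1+G_s)^{-1}g_j^s\bigr\rangle .
\end{equation}
The operator $G_s$ is nonnegative and of trace class, and it converges in trace
norm as $s\to-\infty$.

Replacing $s$ by $s-h$, with $h\downarrow0$, has two effects. First, $G_s$ gains
the term $he^s|g_N^s\rangle\langle g_N^s|+o(h)$ in trace norm. To first order
this multiplies $D_T$ by $1+he^sM_{NN}$ and adds $-he^sMe_Ne_N^\top M$ to $M$.
Second, $g^s$ becomes $g^{s-h}$, which equals $e^{hB}g^s$ on $(s,\infty)$. Since
$G_s$ acts within $L^2(s,\infty)$ and vanishes on its orthogonal complement,
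this changes $M$ into
\[
e^{hB}Me^{hB^\top}+\int_0^hdy\,g(y)g(y)^\top
=M+h\bigl(BM+MB^\top+e_1e_1^\top\bigr)+o(h).
\]
Hence
\begin{equation}
\label{riccati}
-\frac{dD_T}{ds}=e^sM_{NN}D_T,\qquad -\frac{dM}{ds}=\cR_s(M).
\end{equation}
(We computed left derivatives, but a continuous function with a continuous left
derivative is of class $C^1$.) By Eqs.~(\ref{algebra}) and (\ref{riccati}),
\begin{equation}
\mu^T(s)=D_T(s)\,\Delta\bigl(M(s)\bigr)
\end{equation}
solves Eq.~(\ref{system}) on $(-\infty,T]$. At $s=T$ we have $D_T=1$ and
\begin{equation}
\label{mean}
M_{ij}(T)=\langle g_i,g_j\rangle=\binom{i+j-2}{i-1}b^{-(i+j-1)},
\end{equation}
which is the matrix $Y$ for the constant weights $w_v=1/b$. So $\mu^T(T)$ is
positive.

Appendix B shows that $\mu^T$ remains positive for $s\le T$, and that it becomes
proportional to $m$ as $T\to\infty$. Precisely, the ratio
$\mu^T_\emptyset/m_\emptyset=D_T/m_\emptyset$ satisfies, for fixed $s$,
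\begin{equation}
\label{compare}
\lim_{T\to\infty}\ \sup_{r\le s}\
\biggl|\frac{D_T(r)/m_\emptyset(r)}{D_T(s)/m_\emptyset(s)}-1\biggr|=0 .
\end{equation}
Since $m_\emptyset(r)\to1$ as $r\to-\infty$, it follows that
\begin{equation}
\label{ratio}
\E\,e^{-e^sZ_N}=\lim_{T\to\infty}\frac{D_T(s)}{D_T(-\infty)} .
\end{equation}

Let us write this ratio as a single determinant. We have $G_s=WW^*$, where
$W\psi=\int_s^Tdx\,e^{x/2}\psi(x)\,g_N^x$, and so $D_T(s)=\det(1+W^*W)$ on
$L^2(s,T)$. With the convention $\hat\psi(q)=\int dx\,e^{-iqx}\psi(x)$ we have
$\hat g_N(q)=(b/2+iq)^{-N}$. The kernel of $W^*W$ is therefore
\begin{equation}
\label{hN}
e^{(x+y)/2}\langle g_N^x,g_N^y\rangle=(2/b)^{2N}e^{(x+y)/2}\,h_N(x-y),
\qquad \hat h_N(q)=\bigl(1+4q^2/b^2\bigr)^{-N}.
\end{equation}
The function $h_N$ is the $N$-fold convolution of the probability density
$(b/4)e^{-b|x|/2}$. The factor $(2/b)^{2N}$ disappears if we shift $s,T,x,y$ by
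$2N\ln(b/2)$, which replaces $Z_N$ by
\begin{equation}
\cZ_N=(b/2)^{2N}Z_N,\qquad \E\,\cZ_N=h_N(0).
\end{equation}
The value of the mean follows from Eqs.~(\ref{moments}), (\ref{mean}) and
(\ref{hN}). Let $\chi_s$ be the projection onto $L^2(-\infty,s)$. Let $A_{N,T}$
be the nonnegative trace class operator on $L^2(\R)$ with kernel
$e^{(x+y)/2}h_N(x-y)\,{\bf 1}_{x,y<T}$. Then Eq.~(\ref{ratio}) reads
\begin{equation}
\label{lattice}
\E\,e^{-e^s\cZ_N}
=\lim_{T\to\infty}\frac{\det\bigl(1+A_{N,T}(1-\chi_s)\bigr)}{\det(1+A_{N,T})}
=\lim_{T\to\infty}\det\Bigl(1-\chi_s\frac{A_{N,T}}{1+A_{N,T}}\chi_s\Bigr).
\end{equation}

\medskip

We now pass to the continuum. Fix $t>0$ and $s$, and let $N\to\infty$ with
\begin{equation}
\label{scaling}
b=\sqrt{8N/t},\qquad\text{so that}\qquad
\hat h_N(q)=\Bigl(1+\frac{tq^2}{2N}\Bigr)^{-N}\longrightarrow e^{-tq^2/2}=\hat p_t(q).
\end{equation}
Since $\hat h_N(q)\le(1+tq^2/2)^{-1}$, also $h_N(0)\to p_t(0)$. Appendix C1
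shows that $\cZ_N/\E\cZ_N\to\cZ(t)/p_t(0)$ in law. Hence $\cZ(t)\ge0$, and the
left side of Eq.~(\ref{lattice}) tends to $\E\,e^{-e^s\cZ(t)}$. Choose
$T_N>\max(N,s)$ so large that the last determinant in Eq.~(\ref{lattice}) is
within $1/N$ of its limit, and put $A_N=A_{N,T_N}$.

If $\psi$ and $e^x\psi$ belong to $L^2(\R)$, then
$A_N\psi=\chi_{T_N}\bigl[k_N*(\chi_{T_N}e^x\psi)\bigr]$, where
$k_N(x)=e^{x/2}h_N(x)\ge0$. The multipliers $\hat k_N(q)=\hat h_N(q+i/2)$
converge pointwise. They are uniformly bounded for large $N$, because
$|\hat k_N(q)|\le\hat k_N(0)=(1-t/8N)^{-N}$. Therefore, in $L^2(\R)$,
\begin{equation}
\label{clt}
A_N\psi\longrightarrow A\psi\equiv k*(e^x\psi),\qquad
k(x)=e^{x/2}p_t(x),\qquad \hat k(q)=e^{-t(q+i/2)^2/2}.
\end{equation}

The operator $A$, with kernel $e^{(x+y)/2}p_t(x-y)$, is diagonalized by Airy
functions. Let $U$ be the unitary operator that multiplies $\hat\psi(q)$ by
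$e^{-itq^3/6}$. Its kernel is $U(x,r)=c^{-1}\Ai\bigl((r-x)/c\bigr)$. For real
$a$, let $\psi_a$ be the Gaussian with $\hat\psi_a(q)=e^{-t(q-a)^2}$. In the
strip $0\le{\rm Im}\,q\le1$ we have $|e^{-itq^3/6}|\le e^{t({\rm Re}\,q)^2/2}$,
so the entire function $\widehat{U\psi_a}$ has Gaussian decay there. Shifting
the contour of the inverse Fourier integral shows that $e^xU\psi_a$ is in
$L^2(\R)$ and has transform $\widehat{U\psi_a}(q+i)$. Now
\begin{equation}
\frac t2\Bigl(q+\frac i2\Bigr)^2+\frac{it}6(q+i)^3=\frac{it}6q^3+\frac t{24},
\qquad\text{and hence}\qquad
AU\psi_a=U\bigl(e^{x-t/24}\psi_a\bigr).
\end{equation}
By Eq.~(\ref{clt}) and the bound $\|(1+A_N)^{-1}\|\le1$,
\begin{equation}
(1+A_N)^{-1}U\bigl[(1+e^{x-t/24})\psi_a\bigr]-U\psi_a
=(1+A_N)^{-1}(A-A_N)U\psi_a\longrightarrow0 .
\end{equation}
The functions $(1+e^{x-t/24})\psi_a=e^{iax}(1+e^{x-t/24})\psi_0$ span a dense
subspace of $L^2(\R)$, by uniqueness of the Fourier transform. So $(1+A_N)^{-1}$
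converges strongly to $U(1+e^{x-t/24})^{-1}U^*$. Equivalently,
\begin{equation}
\label{strong}
\frac{A_N}{1+A_N}\longrightarrow U\,\sigma(x-t/24)\,U^*\qquad\text{strongly}.
\end{equation}

We also have $0\le\chi_sA_N(1+A_N)^{-1}\chi_s\le\chi_sA_N\chi_s$. The upper
bound converges strongly to $\chi_sA\chi_s$ by Eq.~(\ref{clt}). Its trace
$e^sh_N(0)$ converges to $e^sp_t(0)=\Tr\chi_sA\chi_s$. By Appendix C2, the
convergence in Eq.~(\ref{strong}) holds in trace norm after multiplication by
$\chi_s$ on both sides. The Fredholm determinant is continuous in that norm, so
\begin{equation}
\E\,e^{-e^s\cZ(t)}=\det\bigl(1-U\sigma(x-t/24)U^*\bigr)_{L^2(-\infty,s)} .
\end{equation}
Setting $s=t/24-c\zeta$ and changing the variable $x$ to $t/24-cx$ gives
Eq.~(\ref{finite}). Since $0\le K_t\le1$, this formula implies
$\PP(\cZ(t)=0)\le\exp(-\Tr K_t)$, with the trace taken on $L^2(\zeta,\infty)$.
The trace diverges as $\zeta\to-\infty$, so $\cZ(t)>0$ almost surely.

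\medskip

It remains to let $L\to\infty$, that is, $c\to\infty$. Both $K_t$ and
$K_{\rm Ai}$ are integrals over $r$ of operators of rank one, and
$|\sigma(cr)-{\bf 1}_{r>0}|\le e^{-c|r|}$. In the trace norm on
$L^2(\zeta,\infty)$, therefore,
\begin{equation}
\|K_t-K_{\rm Ai}\|_1\le\int_\R dr\,e^{-c|r|}\int_{\zeta+r}^\infty dx\,\Ai(x)^2
\longrightarrow0,
\end{equation}
because the inner integral is $O(1+|r|)$. So the right side of
Eq.~(\ref{finite}) tends to $F_2(\zeta)$. Put $X=(\ln\cZ(t)+t/24)/c$. The left
side of Eq.~(\ref{finite}) is
\begin{equation}
\E\exp\bigl[-e^{c(X-\zeta)}\bigr]=\PP\bigl(X+\mathcal G/c\le\zeta\bigr),
\end{equation}
where $\mathcal G$ is independent of $X$ and
$\PP(\mathcal G\le y)=\exp(-e^{-y})$. As $\mathcal G/c\to0$, the law of $X$
converges to the continuous distribution $F_2$. By Eq.~(\ref{deff}),
$f=-2^{2/3}X$. This proves Eq.~(\ref{TW}) and completes the proof of the
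Theorem.

\section{Conclusions}

The replica method expands $\E\,e^{-e^sZ}$ around $s=-\infty$, where the series
diverges. Here the factor $e^{-e^sZ_N}$ is kept inside the average. It is
accompanied by finitely many observables, the partition functions of disjoint
paths, and their averages obey a closed linear system. The information that the
moments fail to supply comes from $s=+\infty$, and positivity is all that is
needed there.

The three features of the final formula each have a simple source. The
determinant appears because the minors of the random matrix $Y$, on average,
obey the same equations as the minors of a solution of a Riccati equation. The
Fermi factor $\sigma$ comes from the ratio of determinants in
Eq.~(\ref{ratio}). The Airy function diagonalizes the heat kernel weighted by
$e^{(x+y)/2}$.

\vspace{8mm}
\begin{center}
{\Large Appendix A}\\[3mm]
{\bf\large Path identities}
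\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Eq.~(\ref{key}) is a linear combination of the three identities
\begin{align}
\label{A1}
\sum_vC^v_{ij}&=Y_{ij},\\
\label{A2}
\sum_v\gamma_v\,C^v_{ij}&=Y_{i-1,j}+Y_{i,j-1}+\delta_{i1}\delta_{j1},\\
\label{A3}
\sum_vZ_N^v\,C^v_{ij}&=Y_{iN}Y_{Nj},
\end{align}
where $Y_{0j}=Y_{i0}=0$. The first holds because the sum of $\epsilon_\pi(v)$
along any path telescopes to $1$.

\vspace{4mm}
\noindent{\bf 1. Flipping a corner}
\vspace{2mm}

The left side of Eq.~(\ref{A2}) is the sum of $\epsilon_\pi(v)\,w_\pi/w_v$ over
all paths $\pi:i\to j$ and all corners $v$ of $\pi$. Suppose that $v$ is not an
end of $\pi$. Interchanging the two steps adjacent to $v$ moves this corner to
the opposite vertex of a unit square. This involution preserves $w_\pi/w_v$ and
reverses the sign of $\epsilon_\pi(v)$, so all such terms cancel.

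Let $(i,j)\ne(1,1)$. The first site is a corner, of sign $+1$, exactly when the
first step is horizontal. Deleting that site leaves an arbitrary path
$i-1\to j$, which gives $Y_{i-1,j}$. The last site is a corner, of sign $+1$,
exactly when the last step is vertical, which gives $Y_{i,j-1}$. For $i=j=1$ the
path is a single site, and it contributes $1$. This proves Eq.~(\ref{A2}).

\vspace{4mm}
\noindent{\bf 2. Exchanging two arcs}
\vspace{2mm}

The left side of Eq.~(\ref{A3}) is
\begin{equation}
\label{A4}
\sum_{\omega:N\to N}\ \sum_{\pi:i\to j}w_\omega w_\pi
\sum_{v\in\omega\cap\pi}\epsilon_\pi(v).
\end{equation}
Each step of a path increases $v_2-v_1$ by one and changes the {\it height}
$v_1+v_2$ by $\pm1$. Two paths therefore cannot exchange their order in height
without meeting. The path $\omega$ visits every diagonal
$v_2-v_1={\rm const}$ of the square, and each end of $\pi$ is the lowest site of
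its diagonal. So $\pi$ lies below $\omega$ before their first meeting and after
their last one.

Take an intersecting pair, with common sites $v^1,\dots,v^k$ in order. Denote
the two indicators in Eq.~(\ref{corner}) by ${\rm in}(v)$ and ${\rm out}(v)$.
The preceding remark, with the convention at the ends of $\pi$, gives
${\rm in}(v^1)=1$ and ${\rm out}(v^k)=0$. Hence
\begin{equation}
\sum_{v\in\omega\cap\pi}\epsilon_\pi(v)
=1+\sum_{r=1}^{k-1}\bigl[{\rm in}(v^{r+1})-{\rm out}(v^r)\bigr].
\end{equation}
If $v^r$ and $v^{r+1}$ are one step apart, the $r$-th bracket is zero. Otherwise
the two paths join these sites by arcs with disjoint interiors. The bracket is
then $+1$ if $\pi$ takes the lower arc and $-1$ if it takes the upper arc.
Exchanging the two arcs is an involution that preserves $w_\omega w_\pi$ and the
set of common sites. So the brackets cancel in Eq.~(\ref{A4}), and what remains
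is the total weight of the intersecting pairs.

Finally, exchange the parts of $\omega$ and $\pi$ that follow $v^k$. This is a
weight preserving bijection onto the intersecting pairs of paths $N\to j$ and
$i\to N$. Every such pair intersects, because the two paths either share an end
or exchange their order. The total weight is thus $Y_{Nj}Y_{iN}$, which proves
Eq.~(\ref{A3}).

\vspace{8mm}
\begin{center}
{\Large Appendix B}\\[3mm]
{\bf\large Positive solutions of the linear system}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Here $N$ and $b$ are fixed, and no uniformity in them is needed. For $r\le s$
let $\Phi(r,s)$ be the propagator of Eq.~(\ref{system}), so that every solution
satisfies $m(r)=\Phi(r,s)\,m(s)$. The matrix $H(s)+bN\,{\rm Id}$ has nonnegative
entries. The Picard series then gives $\Phi(r,s)\ge e^{-bN(s-r)}\,{\rm Id}$
entrywise. In particular $\mu^T(s)$ is positive for all $s\le T$.

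The ratios $\rho_\alpha=\mu^T_\alpha/m_\alpha$ satisfy
\begin{equation}
\label{B1}
\rho(r)=P(r,s)\,\rho(s),\qquad
P_{\alpha\alpha'}(r,s)=
\frac{\Phi_{\alpha\alpha'}(r,s)\,m_{\alpha'}(s)}
{\sum_{\alpha''}\Phi_{\alpha\alpha''}(r,s)\,m_{\alpha''}(s)} .
\end{equation}
The matrix $P(r,s)$ is stochastic. So all components of $\rho(r)$ lie between
$\min\rho(s)$ and $\max\rho(s)$. To prove Eq.~(\ref{compare}) it is enough to
show that
\[
\Theta(s)=\frac{\max\rho(s)-\min\rho(s)}{\min\rho(s)}
\]
tends to zero as $T\to\infty$. Note that $\Theta(r)\le\Theta(s)$ for $r\le s$.

Give the state $(I,J)$ the degree $\sum_{i\in I}i+\sum_{j\in J}j-|I|$. A move
$(-)$ lowers the degree by $1$, and a move $(+)$ raises it by $2N-1$. Every
nonempty state admits a move $(-)$, so every state leads to $\emptyset$.
Conversely, $\emptyset$ leads to every state: add $N$ to both sets and lower the
two new elements to $i_1$ and $j_1$, then do the same for $i_2$ and $j_2$, and
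so on. Hence all entries of $\exp(H_-+H_+)$ are strictly positive.

Put $\ell=e^{-s/2N}$ and $\Lambda={\rm diag}(\ell^{\deg\alpha})$. As
$s\to\infty$, uniformly in $0\le\theta\le1$,
\begin{equation}
\ell\,\Lambda^{-1}H(s-\theta\ell)\,\Lambda
=H_-+e^{-\theta\ell}H_+-\ell\,b\,{\rm diag}(|I|)\longrightarrow H_-+H_+ .
\end{equation}
Therefore $\tilde\Phi=\Lambda^{-1}\Phi(s-\ell,s)\Lambda$ tends to
$\exp(H_-+H_+)$. So there are $s_0\ge0$ and $0<\kappa<1$ such that all entries
of $\tilde\Phi$ lie in $[\kappa,1/\kappa]$ for $s\ge s_0$. The matrix $P$ in
Eq.~(\ref{B1}) does not change when $\Phi$ and $m$ are replaced by $\tilde\Phi$
and $\Lambda^{-1}m$. Thus, with $\varepsilon=\kappa^4$, each row of
$P(s-\ell,s)$ is entrywise at least $\varepsilon$ times any other row.

This has two consequences. First,
$\max\rho(s-\ell)\le\varepsilon^{-1}\min\rho(s-\ell)$. Second, $P(s-\ell,s)$ is
$\varepsilon$ times a stochastic matrix with identical rows plus $1-\varepsilon$
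times another stochastic matrix. It therefore shrinks $\max\rho-\min\rho$ by at
least the factor $1-\varepsilon$. Together these give
\begin{equation}
\Theta\bigl(s-e^{-s/2N}\bigr)\le\min\bigl\{\varepsilon^{-1},\,(1-\varepsilon)\Theta(s)\bigr\},
\qquad s_0\le s\le T .
\end{equation}
Iterate this inequality downwards from $T$. Each step has length at most one, so
for fixed $s$ and large $T$
\begin{equation}
\Theta(s)\le\varepsilon^{-1}(1-\varepsilon)^{T-\max(s,s_0)-2}.
\end{equation}
The right side tends to zero as $T\to\infty$, which proves Eq.~(\ref{compare}).

\vspace{8mm}
\begin{center}
{\Large Appendix C}\\[3mm]
{\bf\large Continuum limit}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

\noindent{\bf 1. Partition function}
\vspace{2mm}

We show that $Z_N/\E Z_N\to\cZ(t)/p_t(0)$ in law when $b=\sqrt{8N/t}$, by
comparing chaos expansions as in \cite{AKQ,CSZ}. Throughout, $N$ is large and
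$C$ denotes constants that depend only on $t$. Write Eq.~(\ref{chaos}) as
$\cZ(t)/p_t(0)=\sum_k{\cal I}_k(\varrho_k)$. Here $\varrho_k$ is the joint
density of a Brownian bridge at the times $\tau_1<\dots<\tau_k$, and
${\cal I}_k$ is the time-ordered multiple Wiener integral, which is an isometry
of $L^2$ spaces.

Let $\omega:N\to N$ be a uniformly chosen path, and let $Q(X)$ be the
probability that it contains the set of sites $X$. The variables
$\eta_v=\sqrt{b-1}\,(bw_v-1)$ have mean $0$ and variance $1$. Expanding
$\prod_{v\in\omega}bw_v$ gives
\begin{equation}
\label{C1}
\frac{Z_N}{\E Z_N}=\sum_{k\ge0}\Sigma_k,\qquad
\Sigma_k=(b-1)^{-k/2}\sum_{|X|=k}Q(X)\prod_{v\in X}\eta_v .
\end{equation}
Put $n=2N-1$ and $\delta=t/n$. A site $v$ has time
$l=v_2-v_1+N\in\{1,\dots,n\}$ and position $z=v_1+v_2-N-1$. In these coordinates
$\omega$ is a simple random walk bridge of $n-1$ steps. Assign to $v$ the cell
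\[
\bigl((l-1)\delta,\,l\delta\bigr]\times\bigl((z-1)\sqrt\delta,\,(z+1)\sqrt\delta\bigr].
\]
The cells are disjoint and have area $2\delta^{3/2}$. Let $\xi_v$ be the
integral of $\xi$ over the cell of $v$, normalized to have variance one.

If each $\eta_v$ in $\Sigma_k$ is replaced by $\xi_v$, the result is
${\cal I}_k(\varrho_k^N)$. Here $\varrho_k^N=\nu^kQ(X)$ when the $k$ arguments
lie in the cells of a set $X$ of $k$ sites with distinct times, and
$\varrho_k^N=0$ otherwise. The constant is
\begin{equation}
\nu=\bigl[2(b-1)\delta^{3/2}\bigr]^{-1/2},\qquad 2\nu\sqrt\delta\longrightarrow1 .
\end{equation}

This replacement costs little. By the central limit theorem for the gamma law,
$\eta_v$ converges in law to a standard Gaussian. Realize $\eta_v$ as an
increasing function of $\xi_v$. This function converges pointwise to the
identity, and both variables have second moment one, so
$\varepsilon_N=\|\eta_v-\xi_v\|_2\to0$. The differences
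$\prod_X\eta_v-\prod_X\xi_v$ are orthogonal for distinct $X$. By telescoping,
each has norm at most $k\varepsilon_N$. Hence
\begin{equation}
\label{C3}
\|\Sigma_k\|_2=\|\varrho_k^N\|_2,\qquad
\|\Sigma_k-{\cal I}_k(\varrho_k^N)\|_2\le k\,\varepsilon_N\|\varrho_k^N\|_2 .
\end{equation}

The number $Q(X)$ is a product of $k+1$ transition probabilities of the walk,
divided by the probability of return after $n-1$ steps. The local limit theorem
gives $\varrho_k^N\to\varrho_k$ almost everywhere. The integral of
$\varrho_k^N$ over the space variables is $(2\nu\sqrt\delta)^k$ if the times lie
in distinct intervals $((l-1)\delta,l\delta]$, and is zero otherwise. So the
total integrals converge too, and Scheff\'e's lemma gives
$\varrho_k^N\to\varrho_k$ in $L^1$.

A transition probability over $j$ steps is at most $C(j+1)^{-1/2}$, and the
corresponding gap $\tau_{r+1}-\tau_r$ is at most $(j+1)\delta$. The return
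probability is at least $1/(C\sqrt n)$. It follows that
\[
\varrho_k^N\le C^{k+1}\prod_{r=0}^k(\tau_{r+1}-\tau_r)^{-1/2}.
\]
Apply this bound to the factor $(\varrho_k^N)^\theta$ in
$(\varrho_k^N)^{1+\theta}$, integrate over space, and use Dirichlet's integral
for the times. For $\theta=1$ and $\theta=3/2$ this gives
\begin{equation}
\int(\varrho_k^N)^{1+\theta}\le
\frac{C^{k+1}}{\Gamma\bigl((k+1)(1-\theta/2)\bigr)} .
\end{equation}
By Fatou's lemma the same bound holds for $\varrho_k$. Convergence in $L^1$ and
boundedness in $L^{5/2}$ imply $\varrho_k^N\to\varrho_k$ in $L^2$. By
Eq.~(\ref{C3}), $\Sigma_k\to{\cal I}_k(\varrho_k)$ in $L^2$ for each $k$. The
case $\theta=1$ bounds $\|\Sigma_k\|_2$ by a summable sequence that does not
depend on $N$. So, in this coupling, the sum in Eq.~(\ref{C1}) converges to
$\cZ(t)/p_t(0)$ in $L^2$, and hence in law.

\vspace{4mm}
\noindent{\bf 2. Trace norm convergence}
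\vspace{2mm}

Section III used the following form of dominated convergence (compare
\cite{Simon}, Chapter 2). {\it Suppose that $0\le X_N\le R_N$, that $X_N\to X$
and $R_N\to R$ strongly, and that $\Tr R_N\to\Tr R<\infty$. Then $X_N\to X$ in
trace norm.}

Given $\varepsilon>0$, choose an orthogonal projection $\Pi$ of finite rank such
that $\Tr\Pi^\perp R\,\Pi^\perp<\varepsilon^2$, where $\Pi^\perp=1-\Pi$. For
large $N$,
\[
\Tr\Pi^\perp X_N\Pi^\perp\le\Tr R_N-\Tr\Pi R_N\Pi<\varepsilon^2 .
\]
Write $X_N-\Pi X_N\Pi=\Pi^\perp X_N+\Pi X_N\Pi^\perp$. The Cauchy-Schwarz
inequality for Hilbert-Schmidt norms gives
\begin{equation}
\|X_N-\Pi X_N\Pi\|_1\le2\,\|X_N^{1/2}\Pi^\perp\|_2\,\|X_N^{1/2}\|_2
\le2\varepsilon\,(\Tr R_N)^{1/2}.
\end{equation}
The same bound holds for $X$ and $R$, since $0\le X\le R$. Finally,
$\Pi X_N\Pi\to\Pi X\Pi$ in trace norm, because $\Pi$ has finite rank. Thus
$\limsup\|X_N-X\|_1\le4\varepsilon(\Tr R)^{1/2}$, and $\varepsilon$ is
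arbitrary.

\end{document}
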